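# A Short Proof of the Error Exponent for Information Bottleneck Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Joudeh gave a single-letter formula for the error exponent of information bottleneck source coding, that is, remote source coding under logarithmic loss. We give a short, self-contained proof. The converse redraws the remote source one letter at a time under a slowly increasing tilt, and stops when it is one letter away from an error. It needs no concentration inequality, typical sets or types. The direct part is type covering followed by Markov's inequality.

For strictly positive sources on finite alphabets, we prove the formula at every rate and at every distortion level except $\log|\mathcal X|$, where it is false. For sources with zeros, we prove it wherever it is right-continuous in the distortion level, which excludes at most countably many levels at each rate. The proof also shows that an auxiliary alphabet of size $|\mathcal Y|+1$ suffices, and that in these cases product estimates attain the exponent at all positive rates.

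## I. Introduction

In information bottleneck (IB) source coding, a helper sees a noisy version $Y^n$ of a memoryless source $X^n$ and describes it at rate $R$. From the description, a receiver forms a distribution $\hat P$ on $\mathcal X^n$ and is charged the logarithmic loss $-\frac1n\log\hat P(X^n)$. The least rate for average loss $\Delta$ is the minimum of $I(Y;U)$ over Markov chains $X\to Y\to U$ with $H(X|U)\le\Delta$ [2]. This paper concerns the probability that the loss exceeds $\Delta$.

### A. Exponential Error Bounds

Wu and Joudeh [1, Theorem 1] expressed the exponent of this probability as a min–max–min of a divergence. The hard half is the converse, because the distributions that dominate the error event need not respect the Markov chain.

The converse in [1] combines a test source with memory, a divergence-typical set, Chebyshev's inequality, and the reverse Markov and reverse Wyner inequalities. The direct part estimates intersections of conditional type classes. The cardinality bound applies the support lemma to Karush–Kuhn–Tucker conditions. Earlier, Kang and Liu [3] had obtained the same expression as an upper bound for source coding with a helper, using the inherently typical subset lemma of Ahlswede, Yang and Zhang [4].

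### B. Contributions and Organization

We prove the formula without these tools. One Lagrange multiplier turns it into an ordinary distortion-rate problem, from which the direct part and the cardinality bound follow quickly.

The new step is a stopped random walk in the converse. It produces a distribution on source pairs that lie within one letter of an error. Unless the walk stops at once, these pairs are also decoded correctly. The first property relates the divergence of this distribution to the error probability, and the second bounds that divergence.

The formula cannot hold at every distortion level. We prove it for strictly positive sources, the case treated by the converse in [1], at every level at which it is true. For sources with zeros, we prove it outside the at most countably many levels at which it jumps.

Sections II and III state the problem and the results, and Section IV derives the dual form. Sections V and VI prove achievability and the converse. For completeness, the Appendix proves the strong converse exponent of [1].

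### C. Literature Review

The closest works are [1], [3], and the guessing problem of Graczyk, Lapidoth, Merhav and Pfister [5]. Test sources that depend on the message and on past letters come from [5] and [1]. The bound $|\mathcal U|\le|\mathcal Y|+1$ appears in [5] for the guessing exponent. Kelly and Wagner [6] gave an earlier sphere packing bound for source coding with a helper.

Several other ingredients are borrowed. Treating a soft estimate as a list is due to Shkel and Verdú [7]. Our direct part is in the spirit of Weissman and Merhav's treatment of noisy sources with additive distortion [8]. Lemma 1 is an analogue of the fixed-point property of the Augustin mean [9]. Bounding the probability of a set through a divergence goes back at least to Marton [10]; see also [11]. Comparing a set with its Hamming neighbourhood is familiar from the blowing-up method [12], and changing one coordinate at a time is the usual hybrid argument. We know of no earlier use of the stopped walk for this exponent.

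### D. Notation

Alphabets are finite and logarithms are natural. Bold letters denote sequences of length $n$, and $\mathcal T(Q)$ is a type class. We delete letters with $P_Y(y)=0$ and write $W=P_{X|Y}$. For a channel $V$ from $\mathcal Y$ to $\mathcal X$, $qV$ is the output pmf under input $q$, and $V\ll W$ means that $V(x|y)=0$ whenever $W(x|y)=0$. We set $0^0=1$, $0\cdot\infty=0$, $\min\emptyset=\infty$ and $|a|^+=\max\{a,0\}$.

We use two standard results.

- **Type estimates** [13, Ch. 2]. There are at most $(n+1)^{|\mathcal Y|}$ types on $\mathcal Y^n$. A type class, or a conditional one, has size $e^{nH}$ and probability $e^{-nD}$, where $H$ and $D$ are the corresponding entropy and divergence. These values are upper bounds, and are exact up to polynomial factors.
- **The minimax theorem** [14]. Let $h(v,\rho)$ be continuous, convex in $v$ on a compact convex subset of a Euclidean space, and affine in $\rho\ge0$. Then $\min_v\sup_\rho h=\sup_\rho\min_v h$, where the value $\infty$ is allowed.

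## II. Problem Setup

Let $(\mathbf X,\mathbf Y)$ have law $P=P_{XY}^n$, and let $R,\Delta\ge0$. A code consists of an encoder $f:\mathcal Y^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and a pmf $\hat P_m$ on $\mathcal X^n$ for each message $m$. The least excess-distortion probability is

$$
p_{\rm e}=p_{\rm e}(n,R,\Delta)=\min_{f,(\hat P_m)}\mathbb P\Big\{-\tfrac1n\log\hat P_{f(\mathbf Y)}(\mathbf X)>\Delta\Big\}.
$$

An error occurs exactly when $\mathbf X\notin\mathcal L_{f(\mathbf Y)}$, where

$$
\mathcal L_m=\{\mathbf x:\hat P_m(\mathbf x)\ge e^{-n\Delta}\}.
$$

Since $\hat P_m$ sums to one, $|\mathcal L_m|\le e^{n\Delta}$.

For an auxiliary alphabet $\mathcal U$ and $Q_{XYU}=Q_YQ_{U|Y}Q_{X|YU}$, define

$$
G(Q_Y,\Delta)=\sup_{Q_{U|Y}:\,I_Q(Y;U)\le R}\ \ \min_{Q_{X|YU}:\,H_Q(X|U)\ge\Delta}D(Q_{XYU}\|P_{XY}Q_{U|Y}),
$$

$$
E_{\rm a}(R,\Delta)=\inf_{Q_Y}G(Q_Y,\Delta).\tag{1}
$$

This is the expression in [1, Theorem 1], where $|\mathcal U|\le2|\mathcal X||\mathcal Y|+2$. It is nondecreasing in $\Delta$.

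## III. Main Results and Discussions

**Theorem 1.** *For every $P_{XY}$ and all $R,\Delta\ge0$, the value $E_{\rm a}(R,\Delta)$ is the same for all finite $\mathcal U$ with $|\mathcal U|\ge|\mathcal Y|+1$, and*

$$
E_{\rm a}(R,\Delta)\le\liminf_{n\to\infty}-\tfrac1n\log p_{\rm e}\le\limsup_{n\to\infty}-\tfrac1n\log p_{\rm e}\le\lim_{\Delta'\downarrow\Delta}E_{\rm a}(R,\Delta').\tag{2}
$$

*Moreover, $\lim_n-\frac1n\log p_{\rm e}=E_{\rm a}(R,\Delta)$ in each of the following cases:*

*(a) $P_{XY}$ is strictly positive and $\Delta\ne\log|\mathcal X|$;*

*(b) $E_{\rm a}(R,\cdot)$ is right-continuous at $\Delta$. For any $P_{XY}$ and $R$, this holds for all but countably many $\Delta$.*

*Proof.* See Sections IV–VI. ∎

Wu and Joudeh ask whether product estimates suffice [1, Section II-B]. The proof answers this question for the error exponent.

**Corollary 1.** *In cases (a) and (b), if $R>0$, the exponent is attained by codes in which every $\hat P_m$ is a product distribution.*

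*Proof.* Sections V-A and V-B use only such codes. ∎

**Remark 1.** The statement in [1] lists no exceptions, but some are necessary. At $\Delta=\log|\mathcal X|$ the uniform estimate gives $p_{\rm e}=0$, whereas (1) is finite for every strictly positive source. Thus (a) is the exact range of validity for these sources.

With zeros, other levels can fail. Let $X=Y$ be uniform on $\{0,1\}^2$, and let $R=\Delta=\log2$. Sending the first bit of each letter gives $p_{\rm e}=0$, while $E_{\rm a}=0$. At a jump of $E_{\rm a}(R,\cdot)$ we therefore claim only (2).

The idea of the converse is as follows. We use test sources tilted by a parameter $\rho$. Their log-likelihood ratio against $P$ involves $\rho$ times a logarithmic loss, minus an additive distortion. The rate bounds the distortion from below. The list size bounds the loss from above, but only on *correctly decoded* pairs, whereas a sphere packing bound needs *erroneous* pairs.

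We therefore look for correct pairs that are one letter away from an error. Passing from the error set to its neighbourhood costs only a factor of order $n$. Raising the tilt one coordinate at a time finds such pairs.

## IV. Preliminaries

### A. Tilted Channels

For $\rho\ge0$ and a pmf $r$ on $\mathcal X$, define the distortion

$$
d_\rho(y,r)=\log\sum_xW(x|y)\,r(x)^{-\rho}\in[0,\infty].
$$

It is nondecreasing in $\rho$ and lower semicontinuous in $(\rho,r)$.

**Lemma 1.** *For each pmf $q$ on $\mathcal Y$ and each $\rho\ge0$, there is a channel $V=V_{\rho,q}\ll W$ whose output pmf $r=qV$ satisfies*

$$
V(x|y)=W(x|y)\,r(x)^{-\rho}e^{-d_\rho(y,r)}\qquad\text{whenever }q(y)W(x|y)>0.\tag{3}
$$

*Moreover,*

$$
\max_{V'\ll W}\big[\rho H(qV')-D(V'\|W|q)\big]=\min_{r'}\sum_yq(y)\,d_\rho(y,r').\tag{4}
$$

*Proof.* For $\rho=0$ take $V=W$; both sides of (4) vanish.

For $\rho>0$, minimize $\psi(r)=\sum_yq(y)d_\rho(y,r)$ over pmfs on the support $S$ of $qW$. Since $\psi$ tends to infinity at the boundary of this simplex, there is a minimizer $r$ that is positive on $S$. Define $V$ by (3), and set $V(x|y)=W(x|y)$ in the remaining entries. At the minimizer,

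$$
\frac{\partial\psi}{\partial r(x)}=-\rho\,\frac{(qV)(x)}{r(x)}
$$

is constant on $S$. Both $qV$ and $r$ are pmfs on $S$, so $qV=r$.

For any $V'\ll W$ and any $r'$, Gibbs' inequality and then Jensen's inequality give

$$
\rho H(qV')-D(V'\|W|q)\le\sum_{x,y}q(y)V'(x|y)\log\frac{W(x|y)r'(x)^{-\rho}}{V'(x|y)}\le\psi(r').
$$

Both steps are equalities at $(V,r)$, which proves (4). ∎

### B. Dual Form and Cardinality Bound

The distortion-rate function of $d_\rho$ is

$$
\Gamma(\rho,Q_Y,R)=\inf\big\{\mathbb E\,d_\rho(Y,r_U):\ Y\sim Q_Y,\ I(Y;U)\le R\big\}.
$$

The infimum is over finite-valued $U$ and families $(r_u)$ of pmfs on $\mathcal X$. Taking $r_u$ uniform shows that it is finite. Put

$$
\Phi(\rho,Q_Y,R)=D(Q_Y\|P_Y)+\rho\Delta-\Gamma(\rho,Q_Y,R).
$$

**Lemma 2.** *The infimum defining $\Gamma$ is attained with $|\mathcal U|\le|\mathcal Y|+1$, and $\Phi$ is jointly upper semicontinuous. For every finite $\mathcal U$ with $|\mathcal U|\ge|\mathcal Y|+1$,*

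$$
G(Q_Y,\Delta)=\sup_{\rho\ge0}\Phi(\rho,Q_Y,R).\tag{5}
$$

*Proof.* Take a feasible $U$ and $(r_u)$ of finite cost, and discard letters $u$ of probability zero. Hold $Q_{Y|U}$ and $(r_u)$ fixed. Vary the weights $Q_U\ge0$ subject to the $|\mathcal Y|+1$ linear equations that preserve $Q_Y$ and $H(Y|U)$. The cost is linear in the weights, so it is minimized at a vertex. A vertex has at most $|\mathcal Y|+1$ nonzero weights.

With $|\mathcal U|=|\mathcal Y|+1$, the variables $(Q_{YU},(r_u))$ range over a compact set. The constraints are closed, and the cost is lower semicontinuous jointly with $\rho$. Hence the infimum is attained and $\Gamma$ is lower semicontinuous.

For (5), fix $Q_{YU}$ and write

$$
D(Q_{XYU}\|P_{XY}Q_{U|Y})=D(Q_Y\|P_Y)+D(Q_{X|YU}\|W|Q_{YU}).
$$

Only channels $Q_{X|YU}\ll W$ matter. On this compact convex set, the last divergence and $-H_Q(X|U)$ are continuous and convex. Apply the minimax theorem, and then (4) for each $u$:

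$$
\begin{aligned}
\min_{H_Q(X|U)\ge\Delta}D(Q_{X|YU}\|W|Q_{YU})
&=\sup_{\rho\ge0}\min_{Q_{X|YU}}\big[D(Q_{X|YU}\|W|Q_{YU})+\rho\Delta-\rho H_Q(X|U)\big]\\
&=\sup_{\rho\ge0}\Big[\rho\Delta-\min_{(r_u)}\mathbb E\,d_\rho(Y,r_U)\Big].
\end{aligned}
$$

Taking the supremum over $Q_{U|Y}$ and exchanging the two suprema gives (5). ∎

The right side of (5) does not involve $\mathcal U$. This proves the cardinality claim of Theorem 1.

## V. Achievability Proof of Theorem 1

We show that some $Q_Y$ satisfies

$$
\liminf_{n\to\infty}-\tfrac1n\log p_{\rm e}\ge G(Q_Y,\Delta).\tag{6}
$$

This implies the first inequality in (2).

### A. Coding Scheme

Let $R>0$. Give each type of $\mathbf Y$ its own set of $K_n=\lfloor e^{nR}/(n+1)^{|\mathcal Y|}\rfloor$ messages. For a type $Q$, let $e_n(Q)$ be the least value of $\mathbb P\{\text{error},\ \mathbf Y\in\mathcal T(Q)\}$ among codes with $K_n$ messages and product estimates. If $Q^{(n)}$ maximizes $e_n$, then

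$$
p_{\rm e}\le(n+1)^{|\mathcal Y|}e_n(Q^{(n)}).
$$

Pass to a subsequence along which $-\frac1n\log e_n(Q^{(n)})$ tends to its lower limit and $Q^{(n)}$ converges to some $Q_Y$.

Fix $\rho\ge0$, a channel $Q_{U|Y}$ with $I=I_Q(Y;U)<R$, and strictly positive pmfs $(r_u)$. By rounding, choose joint types $Q^{(n)}_{YU}\to Q_YQ_{U|Y}$ with $Y$-marginal $Q^{(n)}$.

Draw $K_n$ codewords independently and uniformly from $\mathcal T(Q_U^{(n)})$. Each has joint type $Q^{(n)}_{YU}$ with a given $\mathbf y\in\mathcal T(Q^{(n)})$ with probability $e^{-n(I+o(1))}$. The probability that some $\mathbf y$ has no such codeword is thus at most

$$
|\mathcal Y|^n\exp\{-K_ne^{-n(I+o(1))}\}\to0.
$$

Fix a codebook that covers every $\mathbf y\in\mathcal T(Q^{(n)})$ in this sense. The helper sends the index of a covering codeword $\mathbf u$, and the receiver outputs $\hat P(\mathbf x)=\prod_ir_{u_i}(x_i)$.

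### B. Exponent Analysis

For $\mathbf y\in\mathcal T(Q^{(n)})$, Markov's inequality gives

$$
\mathbb P\{\text{error}\mid\mathbf Y=\mathbf y\}\le e^{-n\rho\Delta}\,\mathbb E\big[\hat P(\mathbf X)^{-\rho}\mid\mathbf Y=\mathbf y\big]=\exp\Big\{-n\rho\Delta+\sum_id_\rho(y_i,r_{u_i})\Big\}.
$$

The type class has probability at most $e^{-nD(Q^{(n)}\|P_Y)}$. Hence the left side of (6) is at least

$$
D(Q_Y\|P_Y)+\rho\Delta-\mathbb E_Q\,d_\rho(Y,r_U).
$$

The restrictions $r_u>0$ and $I<R$ cost nothing. Start from a minimizer for $\Gamma(\rho,Q_Y,R)$. Mixing each $r_u$ with weight $t$ of the uniform pmf raises the cost by at most $-\rho\log(1-t)$. Next, mix $Q_{U|Y}$ with a little of a constant channel. This makes $I<R$ by convexity, and changes the now bounded cost arbitrarily little.

So the left side of (6) is at least $\Phi(\rho,Q_Y,R)$ for every $\rho$, and (5) gives (6).

### C. Zero Rate

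For $R=0$, let the only estimate be the average of the uniform pmfs on the type classes of $\mathcal X^n$. An error then requires the empirical entropy of $\mathbf X$ to exceed $\Delta-|\mathcal X|\log(n+1)/n$. By the type estimates and compactness, the left side of (6) is at least

$$
\min\{D(Q_X\|P_X):H(Q_X)\ge\Delta\}.
$$

If this is infinite, we are done. Otherwise take a minimizer and put $Q_{XY}=Q_XP_{Y|X}$. At rate zero, every admissible $U$ is independent of $Y$. The choice $Q_{X|YU}=Q_{X|Y}$ is then feasible and has divergence $D(Q_X\|P_X)$. So the displayed minimum is at least $G(Q_Y,\Delta)$, and (6) holds.

## VI. Converse Proof of Theorem 1

Fix $Q_Y$ such that $G(Q_Y,\Delta')<\infty$ for some $\Delta'>\Delta$. We prove that

$$
\limsup_{n\to\infty}-\tfrac1n\log p_{\rm e}\le G(Q_Y,\Delta).\tag{7}
$$

Applying (5) at level $\Delta'$ gives

$$
\Phi(\rho,Q_Y,R)\le G(Q_Y,\Delta')-\rho(\Delta'-\Delta).\tag{8}
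$$

We may therefore fix an integer $k\ge1$ with $\Phi(k,Q_Y,R)<0$. For each $n$, take an optimal code.

### A. Test Source Construction

Draw $\mathbf Y\sim Q_Y^n$ and let $M=f(\mathbf Y)$. Let $q_i$ be the conditional pmf of $Y_i$ given $(M,Y^{i-1})$, chosen arbitrarily on histories of probability zero. Thus $q_i$ is a function of $(m,y^{i-1})$, and

$$
Q_Y^n(\mathbf y)=\mathbb P\{M=m\}\prod_iq_i(y_i)\qquad\text{for }m=f(\mathbf y).\tag{9}
$$

Keeping $\mathbf Y$ fixed, run the following walk on $\mathcal X^n$.

1. Draw $\mathbf X_0\sim W^n(\cdot|\mathbf Y)$.
2. Make $kn$ sweeps through the coordinates. In sweep $j$, for $i=1,\dots,n$ in turn, replace coordinate $i$ by a fresh sample from $V_{j/n,\,q_i}(\cdot|Y_i)$.

This gives $\mathbf X_0,\dots,\mathbf X_N$, where $N=kn^2$. Consecutive states differ in at most one letter. Every pair $(\mathbf X_t,\mathbf Y)$ has positive probability under $P$, because the tilted channels satisfy $V\ll W$.

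Let $\mathcal E$ be the set of erroneous pairs $(\mathbf x,\mathbf y)$ with $P(\mathbf x,\mathbf y)>0$. Let $\mathcal E^+$ be the set of pairs that can be brought into $\mathcal E$ by changing at most one letter of $\mathbf x$. Let $\tau$ be the first time $t$ at which $(\mathbf X_t,\mathbf Y)\in\mathcal E^+$, with $\tau=N$ if there is no such time.

Choose $s\in\{0,\dots,N\}$ with $\mathbb P\{\tau=s\}\ge1/(N+1)$. Let $Q$ be the law of $(\mathbf X_s,\mathbf Y)$, and let $\tilde Q$ be its conditional law given $\tau=s$. Then

$$
\tilde Q\le e^{n\delta}Q,\qquad\delta=\tfrac1n\log(N+1)\to0.\tag{10}
$$

The stopping rule gives two facts.

- **(i)** If $s<N$, then $\tilde Q$ is supported on $\mathcal E^+$.
- **(ii)** If $s>0$, then $\tilde Q$ is supported on correctly decoded pairs. Indeed, the state at time $s-1$ was outside $\mathcal E^+$, so one step cannot reach $\mathcal E$.

Put $\rho=\lfloor s/n\rfloor/n$. At time $s$, coordinate $i$ was last drawn with a deterministic tilt $\rho_i\in\{\rho,\rho+\frac1n\}$. Write $V_i=V_{\rho_i,q_i}$ and $r_i=q_iV_i$, both functions of $(m,y^{i-1})$. Then

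$$
Q(\mathbf x,\mathbf y)=Q_Y^n(\mathbf y)\prod_iV_i(x_i|y_i).\tag{11}
$$

### B. Sphere Packing Bound

Let $w$ be the least positive entry of $W$. Fix $(\mathbf x,\mathbf y)\in\mathcal E$ and a coordinate $i$. The pairs that agree with $(\mathbf x,\mathbf y)$ outside $x_i$ have total probability

$$
P(\mathbf x,\mathbf y)/W(x_i|y_i)\le P(\mathbf x,\mathbf y)/w.
$$

Summing over $\mathcal E$ and $i$ gives $P[\mathcal E^+]\le(n/w)\,p_{\rm e}$. If $s<N$, then (i) and the log-sum inequality give $-\log P[\mathcal E^+]\le D(\tilde Q\|P)$. Hence

$$
-\log p_{\rm e}\le D(\tilde Q\|P)+\log(n/w)\qquad\text{if }s<N.\tag{12}
$$

### C. Upper Bound for the Divergence

In this subsection, all expectations and entropies are taken under $\tilde Q$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $\tilde Q_Y$ be the law of $Y_J$. By (10), (11) and (3),

$$
\tfrac1nD(\tilde Q\|P)\le\delta+\mathbb E\log\frac{Q_Y(Y_J)}{P_Y(Y_J)}+\frac1n\,\mathbb E\sum_i\rho_i\log\frac1{r_i(X_i)}-\frac1n\,\mathbb E\sum_id_{\rho_i}(Y_i,r_i).\tag{13}
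$$

The first expectation is at most $D(\tilde Q_Y\|P_Y)$ by Gibbs' inequality. We bound the other two using the list size and the rate.

*The list size.* Suppose that $s>0$. Apply (ii), (10), (11) and (9), and extend the sum to all $\mathbf y$, reading $0/0$ as $0$:

$$
\mathbb E\prod_i\frac1{r_i(X_i)}\le e^{n\delta}\sum_m\mathbb P\{M=m\}\sum_{\mathbf x\in\mathcal L_m}\sum_{\mathbf y}\prod_i\frac{q_i(y_i)V_i(x_i|y_i)}{r_i(x_i)}.
$$

Here $\mathbb P\{M=m\}$ is the unconditioned probability from (9). For fixed $(m,\mathbf x)$, the $i$th factor depends only on $y^i$. It sums over $y_i$ to at most one, because $r_i=q_iV_i$. Summing over $y_n,y_{n-1},\dots,y_1$ in this order shows that the innermost sum is at most one.

The right side is therefore at most $e^{n(\Delta+\delta)}$. Jensen's inequality and $\rho_i\le\rho+\frac1n$ now give

$$
\frac1n\,\mathbb E\sum_i\rho_i\log\frac1{r_i(X_i)}\le\big(\rho+\tfrac1n\big)(\Delta+\delta).\tag{14}
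$$

This also holds for $s=0$, since then every $\rho_i$ is zero.

*The rate.* By (10),

$$
n\delta\ge D(\tilde Q_{\mathbf Y}\|Q_Y^n)=nD(\tilde Q_Y\|Q_Y)+\big[nH(Y_J)-H(\mathbf Y)\big].
$$

Both terms on the right are nonnegative, so each is at most $n\delta$. In particular, $\tilde Q_Y\to Q_Y$ as $n\to\infty$. For $U=(J,M,Y^{J-1})$, the chain rule gives

$$
nI(Y_J;U)=nH(Y_J)-H(\mathbf Y|M)\le nH(Y_J)-H(\mathbf Y)+nR\le n(R+\delta).
$$

Since $r_J$ is a function of $U$ and $\rho_i\ge\rho$, the definition of $\Gamma$ yields

$$
\frac1n\,\mathbb E\sum_id_{\rho_i}(Y_i,r_i)\ge\mathbb E\,d_\rho(Y_J,r_J)\ge\Gamma(\rho,\tilde Q_Y,R+\delta).\tag{15}
$$

Substituting (14) and (15) into (13), and using $\rho\le k$, we obtain

$$
0\le\tfrac1nD(\tilde Q\|P)\le\Phi(\rho,\tilde Q_Y,R+\delta)+o(1).\tag{16}
$$

### D. Optimizing over Test Sources

Pass to a subsequence along which $-\frac1n\log p_{\rm e}$ tends to its upper limit and $\rho$ converges to some $\rho^*\in[0,k]$. By (16) and upper semicontinuity,

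$$
0\le\limsup\tfrac1nD(\tilde Q\|P)\le\Phi(\rho^*,Q_Y,R).
$$

Since $\Phi(k,Q_Y,R)<0$, we have $\rho^*<k$. As $s=N$ would give $\rho=k$, it follows that $s<N$ for all large $n$ in the subsequence. So (12) applies, and

$$
\limsup_{n\to\infty}-\tfrac1n\log p_{\rm e}\le\Phi(\rho^*,Q_Y,R)\le G(Q_Y,\Delta).
$$

This proves (7).

Now let $Q_Y$ and $\Delta'>\Delta$ be arbitrary. The upper limit is at most $G(Q_Y,\Delta')$: this is trivial if that value is infinite, and otherwise follows from (7) and monotonicity. Taking the infimum over $Q_Y$ and letting $\Delta'\downarrow\Delta$ completes (2). Case (b) follows, since a monotone function has at most countably many jumps.

For case (a) with $\Delta<\log|\mathcal X|$, take $\Delta'=\log|\mathcal X|$. The uniform channel $Q_{X|YU}$ shows that

$$
G(Q_Y,\Delta')\le-\log\min_{x,y}P_{XY}(x,y)<\infty.
$$

So (7) holds for every $Q_Y$, and the upper limit is at most $E_{\rm a}(R,\Delta)$. If $\Delta>\log|\mathcal X|$, then $E_{\rm a}=\infty$ and the first inequality in (2) suffices. This completes the proof of Theorem 1. ∎

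**Remark 2.** In case (a), the infimum and supremum in (1) are attained, so they may be written as min and max, as in [1]. This is trivial for $\Delta>\log|\mathcal X|$. For smaller $\Delta$, the pmf in (6) attains the infimum. By (8) and upper semicontinuity, some $\rho$ attains the supremum in (5), and a minimizer for $\Gamma$ at that $\rho$ supplies an optimal $Q_{U|Y}$.

## VII. Concluding Remarks

The converse never shows that a likelihood ratio concentrates. Conditioning on one of polynomially many stopping times takes the place of that step, and one telescoping sum takes the place of the reverse Markov and reverse Wyner inequalities. For sources with zeros, the exact exponent at a jump of $E_{\rm a}(R,\cdot)$ is not determined here. Remark 1 shows that it can differ from (1).

## Appendix: The Strong Converse Exponent

The following is [1, Theorem 2]. The proof is a condensed version of the arguments in [1] and in Takeuchi and Watanabe [15], and we claim no new idea in it.

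**Theorem 2.** *For every $P_{XY}$ and all $R,\Delta\ge0$,*

$$
\lim_{n\to\infty}-\tfrac1n\log(1-p_{\rm e})=\min_{Q_{XYU}:\,H_Q(X|U)\le\Delta}\Big[D(Q_{XYU}\|P_{XY}Q_{U|Y})+|I_Q(Y;U)-R|^+\Big],
$$

*where $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$.*

*Proof.* For the converse, condition $P$ on correct decoding by an optimal code, and call the result $\tilde P$. Under $\tilde P$, let $M=f(\mathbf Y)$, let $J$ be an independent uniform index, and put $U=(J,M,X^{J-1},Y^{J-1})$. Let $Q$ be the law of $(X_J,Y_J,U)$. The list size gives

$$
nH_Q(X|U)\le H(\mathbf X|M)\le n\Delta.
$$

Since $D(\tilde P\|P)=-\log(1-p_{\rm e})$, the chain rule gives

$$
-\log(1-p_{\rm e})+H(M)=nD(Q_{XY|U}\|P_{XY}|Q_U)=n\big[D(Q_{XYU}\|P_{XY}Q_{U|Y})+I_Q(Y;U)\big].
$$

Also, $H(M)\le nR$ and $H(M)=H(\mathbf Y)-H(\mathbf Y|M)\le nI_Q(Y;U)$. Hence $-\frac1n\log(1-p_{\rm e})$ is at least the objective at $Q$.

To reduce the alphabet, use the vertex argument of Lemma 2. Preserve $Q_{XY}$, $H_Q(X|U)$ and $H_Q(Y|U)$, which takes $|\mathcal X||\mathcal Y|+2$ linear equations, and maximize $H_Q(X|Y,U)$. This does not increase the objective.

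For achievability, approximate a minimizer $Q$ by joint types with no larger support. Draw $K=\lfloor e^{nR}\rfloor$ codewords independently and uniformly from the $U$-type class. Give each codeword $\mathbf u$ a uniformly random list of the largest size not exceeding $e^{n\Delta}$ within the conditional type class of $X$ given $\mathbf u$. The estimate is uniform on this list, and the helper names a codeword having the chosen joint type with $\mathbf Y$ if there is one.

Decoding is correct if the following four events occur. Each probability is conditional on the preceding events.

1. $\mathbf Y$ has the chosen type. This has probability $e^{-nD(Q_Y\|P_Y)-o(n)}$.
2. Some codeword has the chosen joint type with $\mathbf Y$. With $p=e^{-nI_Q(Y;U)+o(n)}$, this has probability $1-(1-p)^K\ge\frac12\min\{1,Kp\}=e^{-n|I_Q(Y;U)-R|^+-o(n)}$.
3. $\mathbf X$ completes the chosen joint type with $\mathbf Y$ and the named codeword. This has probability $e^{-nD(Q_{X|YU}\|W|Q_{YU})-o(n)}$.
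4. $\mathbf X$ is on the list. This has probability $e^{-o(n)}$, because $H_Q(X|U)\le\Delta$.

The product has the stated exponent, and some code performs at least as well as the average. ∎
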